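# Aggregated Intersection Bounds with Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the average of a minimum of $K$ regression functions when the covariate is a group effect and each group has only $n$ members. No first stage is then consistent, and the aggregated intersection bound is itself partially identified. I derive the worst-case width of its identified set. For optimal welfare and Roy model bounds, it is of exact order $\min(1,\sqrt K/n)$. For Makarov bounds, it lies between $1/n$ and $(\log n)^2/n$ in order, whatever the value of $K$. For Horowitz-Manski-Lee bounds on a $K$-point scale, it is of exact order $1/(Kn)+1/n^2$. Independent assignment within groups minimizes the width over all designs, including sequential ones. In each application, an estimator that first selects the minimizer obeys the lower bound with $\sqrt n$ in place of $n$.

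## 1 Introduction

Researchers often randomize within small groups: students within a classroom, applications within a job posting, cases within a court session. The group is a natural covariate for tightening bounds, since it absorbs everything its members have in common. Semenova (2023) shows that many covariate-assisted bounds take the form

$$\psi_0=\mathbb E\Big[\min_{t\in\mathcal T}\phi(t,\nu_0(X))\Big],\qquad |\mathcal T|=K.\tag{1.1}$$

Her envelope score estimator estimates the minimizer and then averages an unbiased signal. It behaves as if the minimizer were known, provided a margin condition holds and the first stage converges faster than the fourth root of the sample size. When $X$ is a group effect and groups have $n$ members, no first stage converges, however many groups are sampled.

This paper asks how much of $\psi_0$ can still be learned. The table gives the answer, up to constants, for the applications in Semenova (2023).

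| Application | $K$ counts | Width of the identified set | Envelope bias is at least |
|---|---|---|---|
| Optimal welfare, Roy model | treatments or instrument values | $\min(1,\sqrt K/n)$ | $\min(1,\sqrt{K/n})$ |
| Makarov | support points | between $1/n$ and $(\log n)^2/n$ | $1/\sqrt n$ |
| Horowitz-Manski-Lee | support points | $1/(Kn)+1/n^2$ | $1/(K\sqrt n)+1/n$ |

Three conclusions follow. First, the applications share the form (1.1) but respond differently to $K$. More inequalities hurt the Roy bound, barely affect the Makarov bound, and help the trimming bound.

Second, selecting the minimizer is wasteful. To match what groups of size $n$ identify, an envelope score needs groups of order $n^2$ in the last row, nearly $n^2$ in the second, and $n^2$ in the first once $n\ge\sqrt K$. In particular, the Roy bound is nearly point-identified when $n\gg\sqrt K$, although most instrument values may never occur in any given group.

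Third, balancing the assignment within groups can widen the identified set by a factor of order $\sqrt K$.

Section 1.1 discusses related work, and Section 2 sets up the model. Section 3 describes estimation and inference. Section 4 gives the main results, and Section 5 applies and extends them. Section 6 reports exact calculations for two treatments. Proofs are collected in Appendix A.

### 1.1 Literature Review

**Covariate-assisted bounds.** Inference on (1.1) with a consistent first stage is developed by Luedtke and van der Laan (2016), Semenova (2023), and Khandamiryan and Semenova (2026), among others. Ji, Lei and Spector (2023) obtain bounds that remain valid with an inconsistent first stage. Their bounds are then conservative, and the last column of the table measures this kind of slack. That an optimal value can be easier to learn than an optimal rule is known in linear bandits (Kong, Valiant and Brunskill, 2020; Meisami, 2026).

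**Small groups and polynomial approximation.** Small groups reveal only finitely many moments of a mixing distribution. This fact underlies the bounds of D'Haultfœuille and Rathelot (2017) and Kline and Walters (2021), and the Chebyshev bounds of Davezies, D'Haultfœuille and Laage (2021). The duality in Theorem 1 is standard (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

For $K=2$, the rate $1/n$ is the theorem of Bernstein (1914). For larger $K$, Tian, Kong and Valiant (2017) and Lee et al. (2023) use a multivariate Jackson theorem, which gives $C_K/n$ for a generic dimension-dependent constant. Theorems 2–4 determine how $K$ enters. I know of no earlier bound for the Makarov functional that is free of $K$ and faster than $n^{-1/2}$.

**Approximate degree.** The factor $\sqrt K$ is the approximate degree of the Boolean OR function (Nisan and Szegedy, 1994). Ben-David et al. (2018) show that this factor survives composition with any Boolean function. Drucker and de Wolf (2011) interpret the gain from $n^{-1/2}$ to $n^{-1}$ in one variable as a quantum speedup.

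The first step of my upper bound in Theorem 2 is a polynomial version of the search algorithm of Høyer, Mosca and de Wolf (2003). My lower bound is a direct argument that uses the distribution of a continuous-time quantum walk (Konno, 2005). The proof of Theorem 3 combines a smoothed Lindley (1952) recursion with the energy method for spectral schemes (Gottlieb and Orszag, 1977). No quantum computing is needed to read the proofs.

## 2 Setup

The data consist of $M$ groups with $n\ge1$ members each. A group has an unobserved characteristic $X$. Member $i$ is assigned an arm $Z_i$, which may be a treatment or an instrument value, and gives a response $R_i$. Both take finitely many values. The nuisance parameter is

$$\nu_0(x)=\big(\Pr(R=r\mid Z=z,X=x)\big)_{z,r},$$

and it belongs to a known compact set $\mathcal N$. The distribution $\pi$ of $\nu_0(X)$ on $\mathcal N$ is unrestricted.

Each of the $K\ge2$ functions $\phi(t,\cdot)$ is known and affine, as is the case whenever it is the conditional mean of an observed signal. Write

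$$\phi_*(\nu)=\min_{t\in\mathcal T}\phi(t,\nu),\qquad \psi(\pi)=\int\phi_*\,d\pi ,$$

so that $\psi_0=\psi(\pi)$ at the true $\pi$.

A *design* is a known rule for drawing $Z_i$. It may depend on the data of the earlier members of the group, but not otherwise on $X$. The *independent design* draws $Z_1,\dots,Z_n$ i.i.d. with known probabilities $\mu_z>0$.

**Example 2.1 (Optimal Welfare).** There are $K$ treatments, and $R\in\{0,1\}$ indicates a bad outcome. Identify $\nu$ with the vector of failure probabilities. Then

$$\mathcal N=[0,1]^K,\qquad \phi(t,\nu)=\nu_t .$$

The parameter $1-\psi_0$ is the welfare attained when each group receives its best treatment.

## 3 Overview of Estimation and Inference

The first definition measures what the data cannot reveal. The second measures what is lost by selecting a minimizer.

**Definition 1 (Width).** The width of a design is the supremum of $\psi(\pi)-\psi(\pi')$ over pairs $\pi,\pi'$ that induce the same distribution of $(Z_i,R_i)_{i=1}^n$. The width of the independent design is denoted by $\Delta_n$.

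Suppose $\psi_0$ is a sharp upper bound on a causal parameter when $X$ is observed. With grouped data, the sharp upper bound is the largest $\psi(\pi')$ compatible with the data. The width is the worst-case difference between these two bounds.

**Definition 2 (Envelope Gap).** Let $\hat t$ be a possibly randomized choice of index based on one group's data. Define

$$\Gamma_n=\sup_\pi\ \inf_{\text{design},\,\hat t}\ \Big(\mathbb E\,\phi(\hat t,\nu_0(X))-\psi(\pi)\Big).$$

An envelope score that is cross-fitted within groups has mean $\mathbb E\,\phi(\hat t,\nu_0(X))$ for some such $\hat t$. Its worst-case bias is therefore at least $\Gamma_n$. The rule $\hat t$ may depend on $\pi$, so borrowing information from other groups does not avoid this bias.

The alternative is to replace $\phi_*$ by a polynomial. Under the independent design, the signal

$$U_i(z,r)=1\{Z_i=z,R_i=r\}/\mu_z$$

has conditional mean $\nu_0(X)_{z,r}$. A product of signals from $d\le n$ distinct members is then conditionally unbiased for the corresponding monomial of degree $d$.

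**Definition 3 (Polynomial Score Estimator).** Let $P$ be a polynomial in $\nu$ of total degree at most $n$. Replace each monomial by the corresponding product of signals, and average over the orderings of the members. Call the result $\rho_P$. Let $\widehat\psi$ and $\widehat V$ be the sample mean and variance of $\rho_P$ across groups.

If $|P-\phi_*|\le\varepsilon$ on $\mathcal N$, a confidence interval is

$$CI_{1-\alpha}=\Big[\widehat\psi-\varepsilon-z_{1-\alpha/2}\sqrt{\widehat V/M},\ \ \widehat\psi+\varepsilon+z_{1-\alpha/2}\sqrt{\widehat V/M}\Big].\tag{3.1}$$

It involves no first stage, no margin condition, and no uniqueness of the minimizer.

**Remark 3.1 (Number of Groups).** The results below concern identification, together with inference as $M\to\infty$ for fixed $n$ and $K$. The score $\rho_P$ contains products of up to $n$ inverse probabilities, so its variance can be very large. I do not claim that the widths are attainable with few groups. In a given sample, one may prefer a polynomial of degree below $n$.

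## 4 Theoretical Results

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

### 4.1 Assumptions

**Assumption 4.1 (Sampling).** Groups are i.i.d., and arms are assigned by a design. Given $X$, $Z_i$, and the data of the earlier members, $R_i$ has the distribution that $\nu_0(X)$ specifies for arm $Z_i$.

Assumption 4.1 is maintained below. It allows arbitrary heterogeneity across groups. It rules out spillovers within a group, as well as unknown group-specific assignment probabilities.

### 4.2 Results

Let

$$e_n=\inf_{\deg P\le n}\ \sup_{\nu\in\mathcal N}|P(\nu)-\phi_*(\nu)| .$$

**Theorem 1 (Width and Design).**

(A) $\Delta_n=2e_n$, and every design has width at least $2e_n$.

(B) Under the independent design, for fixed $n$ and $K$, the interval (3.1) covers the identified set for $\psi_0$ with limiting probability at least $1-\alpha$ as $M\to\infty$.

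Theorem 1 reduces the question to one of approximation. The next theorem solves it when the $K$ regression functions are unrestricted.

**Theorem 2 (Unrestricted Inequalities).** In Example 2.1, the following hold for all $n\ge1$ and $K\ge2$.

(A) The width satisfies

$$c\min\Big(1,\frac{\sqrt K}{n}\Big)\le\Delta_n\le C\min\Big(1,\frac{\sqrt K}{n}\Big).$$

(B) $\Gamma_n\ge c\min(1,\sqrt{K/n})$.

(C) A design that never assigns more than $m\ge1$ members of a group to the same arm has width at least $c/m$.

By part (A), the width vanishes if and only if $n/\sqrt K\to\infty$. By part (B), the envelope gap can vanish only if $n/K\to\infty$. For instance, if $n\approx K^{3/4}$, the width is of order $K^{-1/4}$, while the envelope gap stays bounded away from zero.

Part (C) applies to balanced designs with $m=\lceil n/K\rceil$. If $n\le K$ and no arm is repeated, their width is bounded away from zero. If $n\ge K$, it is at least of order $K/n$. Groups in which an arm happens to be drawn many times carry identifying information that balancing removes.

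## 5 Applications

### 5.1 Roy model with binary outcome

An individual chooses $D\in\{0,1\}$ to maximize a binary outcome $Y=Y(D)$, with ties broken arbitrarily. Let $Z$ be a $K$-valued instrument that is independent of $(Y(1),Y(0))$ given $X$. Building on Mourifié, Henry and Méango (2020), Semenova (2023) gives the bound

$$\Pr(Y(1)=1,Y(0)=0)\le\psi_0=\mathbb E\Big[\min_z\Pr(YD=1\mid Z=z,X)\Big].$$

**Corollary 5.1.** The statements of Theorem 2 hold for this $\psi_0$ when the response is $R=(Y,D)$.

The upper bound applies Theorem 2 to the binary variable $YD$. For the lower bounds, take $Y(1)=Y(0)=1$. Every choice probability is then compatible with the model, and the data reduce to those of Example 2.1.

### 5.2 Makarov bounds with discrete outcomes

Let $Z\in\{0,1\}$ be a treatment, and let the response be an outcome with values $y_1<\dots<y_K$. Let $F_1(\cdot\mid x)$ and $F_0(\cdot\mid x)$ be its conditional distribution functions in the two arms. They are unrestricted. The Makarov upper bound on $\Pr(Y(1)\le Y(0))$ (Fan and Park, 2010) is

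$$\psi_0=1+\mathbb E\Big[\min_{k\le K}\big(F_1(y_k\mid X)-F_0(y_k\mid X)\big)\Big].$$

**Theorem 3 (Makarov Bounds).** The following hold for all $n\ge1$ and $K\ge2$.

(A) The width satisfies

$$\frac cn\le\Delta_n\le\frac Cn\min\big(\sqrt K,\ \log^2(en)\big).$$

(B) $\Gamma_n\ge c/\sqrt n$.

In statistical terms, the one-sided Kolmogorov distance between two finitely supported distributions has an estimator based on $n$ observations whose bias is $O(\log^2 n/n)$, uniformly in the size of the support. I have not determined whether a logarithm is necessary when $K$ is large.

### 5.3 Horowitz-Manski-Lee bounds with discrete outcomes

Let $Z\in\{0,1\}$ be a treatment and $S$ a selection indicator, with $S(1)\ge S(0)$ as in Lee (2009). The response is $(S,SY)$. The outcome takes the values $y_j=(j-1)h$ for $j=1,\dots,K$, where $h=1/(K-1)$.

Let $s_0(x)=\Pr(S=1\mid Z=0,X=x)$. By Semenova (2023), the sharp upper bound on the always-takers' mean treated outcome is $\psi_0/\mathbb E s_0(X)$, where

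$$\psi_0=\mathbb E\Big[\min_{k\le K}\big(y_ks_0(X)+\mathbb E[S(Y-y_k)_+\mid Z=1,X]\big)\Big].$$

The denominator is point-identified. The lower bound is handled by replacing $Y$ with $1-Y$.

**Assumption 5.1 (Every Category Is Used).** For a known $\kappa\in(0,1/2]$ and all $j$ and $x$,

$$\Pr(S=1,Y=y_j\mid Z=1,X=x)\ge\kappa/K .$$

The set $\mathcal N$ consists of all $\nu$ that satisfy monotone selection and Assumption 5.1. Large point masses, such as those caused by top-coding, are allowed.

**Theorem 4 (Trimming Bounds).** The following hold for all $n\ge1$ and $K\ge2$.

(A) The width satisfies

$$c\Big(\frac1{Kn}+\frac1{n^2}\Big)\le\Delta_n\le C\Big(\frac1{Kn}+\frac1{\kappa n^2}\Big).$$

(B) $\Gamma_n\ge c\big(\frac1{K\sqrt n}+\frac1n\big)$.

A finer scale adds kinks to $\phi_*$, but it makes each kink smaller, and Assumption 5.1 keeps the kinks apart. Once $K\ge n$, further refinement does not change the order of the width.

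## 6 Exact Results for Two Treatments

With two treatments, the width can be computed exactly, and the role of the margin condition can be isolated.

**Proposition 6.1.** Consider Example 2.1 with $K=2$.

(A) $\Delta_n$ equals the error of best uniform approximation of $|v|$ on $[-1,1]$ by polynomials of degree at most $n$. In particular, $\Delta_2=1/8$ and $n\Delta_n\to0.2801\ldots$

(B) For $n=2$, the matched-pair design, which assigns one member to each arm, has width $1/4$.

(C) Suppose $\nu_1-\nu_2$ is known to have a density bounded by $\bar B\ge1$. Then the width of the independent design lies between $1/((n+1)(n+5))$ and $C\bar B/n^2$.

In pairs, flipping two independent coins therefore halves the width. Part (C) imposes the density condition that Semenova (2023) uses to verify her margin assumption. This condition shrinks the identified set but does not restore point identification.

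## A Proofs

**Notation.** For a vector $v$, $\max v$ is its largest coordinate, and $v-t$ subtracts the scalar $t$ from every coordinate. A function has *spectrum in* $[-\eta,\eta]$ if it equals $\int e^{i\omega u}\,d\lambda(\omega)$ for a finite complex measure $\lambda$ on that interval. Spectra add under multiplication.

**Auxiliary Statements.**

**Lemma A.1 (Step Polynomials).** For $\delta\in(0,1]$ and each integer $j\ge1$, there is a polynomial $\sigma_{j,\delta}$ of degree at most $102j/\delta$ that maps $[-2,2]$ into $[0,1]$ and satisfies

$$|\sigma_{j,\delta}(v)-1\{v>0\}|\le100^{-j}(\delta/|v|)^4,\qquad \delta\le|v|\le2 .$$

*Proof.* Take an odd integer $m\in[15/\delta,17/\delta]$, and let $k(v)=T_m(v/2)/v$, where $T_m$ is the Chebyshev polynomial. Then $k$ is a polynomial, and $|k(v)|=|\sin(m\arcsin(v/2))|/|v|$ on $[-2,2]$. Hence $|k(v)|\le1/|v|$ there, and $|k(v)|\ge m/4$ for $|v|\le1/m$.

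Set

$$\sigma_{j,\delta}(v)=\int_{-2}^vk^{6j}\Big/\int_{-2}^2k^{6j}.$$

Its degree is at most $6jm$. For $|v|\ge\delta$, its error is at most

$$\frac{|v|^{1-6j}}{(2/m)(m/4)^{6j}}\le4^{6j}(m|v|)^{-5j}\le(4^6/15^5)^j(\delta/|v|)^4 .$$

Since $4^6/15^5<1/100$, the claim follows. ∎

In particular, for $|v|\le 2$,

$$|v\,\sigma_{1,\delta}(v)-v_+|\le\delta\min\big(1,(\delta/|v|)^3\big).\tag{A.1}$$

**Lemma A.2 (Weighted Bernstein Inequality).** Let $r\in\{2,3\}$ and $\eta\in(0,1]$. Suppose $g$ has spectrum in $[-\eta,\eta]$ and $|g(u)|\le B(1+|u|)^{r-1}$ on $\mathbb R$. Then $|g^{(r)}(u)|\le CB\eta$ for $|u|\le3$.

*Proof.* Fix a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Then $g(u)=\int g(u-v/\eta)\chi(v)\,dv$, and so

$$g^{(r)}(u)=\eta^r\int g(u-v/\eta)\chi^{(r)}(v)\,dv .$$

For $|u|\le3$, we have $|g(u-v/\eta)|\le B\eta^{1-r}(4+|v|)^{r-1}$. Integrating gives the claim. ∎

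For $h$ the reciprocal of a positive integer, define

$$\Psi_h(v)=h\sum_{i=0}^{1/h-1}(v-ih/2)_+,\qquad |v|\le1/2 .$$

This function vanishes for $v\le0$, and $\Psi_1(v)=v_+$. On $[0,1/2]$ it is the linear interpolant of $v^2+hv/2$ at the multiples of $h/2$. At most $2v/h+1$ of its terms are nonzero. Therefore

$$v^2+hv/2\le\Psi_h(v)\le2v^2+hv,\qquad0\le v\le1/2 .\tag{A.2}$$

**Lemma A.3 (One-Dimensional Submodels).**

(i) Every polynomial of degree at most $n$ has uniform distance at least $c(h/n+1/n^2)$ from $\Psi_h$ on $[-1/2,1/2]$.

(ii) Suppose $\mathcal N$ contains a segment, indexed by $|v|\le1/2$, with two properties. One arm's response takes two values with probabilities $1/2+v$ and $1/2-v$, while the other arms do not depend on $v$. Along the segment, $\phi_*$ equals an affine function minus $\Psi_h(v)$. Then

$$e_n\ge c(h/n+1/n^2),\qquad \Gamma_n\ge c(h/\sqrt n+1/n).$$

*Proof.* **Step 1.** Let $\eta\in(0,1]$ be a small constant. Put $t=\eta/n$, $B=t(t+h)$, and $F(u)=\Psi_h(\frac12\sin tu)$. By (A.2),

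$$|F(u)|\le B(1+|u|)^2,\qquad F(1)\ge B/9,\qquad F(0)=F(-1)=F(-2)=0 .$$

Suppose $P$ has degree at most $n$ and is within $B/150$ of $\Psi_h$. The function $g(u)=P(\frac12\sin tu)$ has spectrum in $[-\eta,\eta]$ and is bounded by $2B(1+|u|)^2$. By Lemma A.2, the third difference

$$g(1)-3g(0)+3g(-1)-g(-2)$$

is at most $CB\eta$. Comparison with $F$ shows that it is at least $B/9-8B/150>B/20$. These bounds conflict when $\eta$ is small enough. This proves (i), and restricting to the segment gives the bound on $e_n$.

**Step 2.** Let $v=\pm\gamma$ with equal probabilities, where $\gamma=1/(6\sqrt n)$. Under any design, the Kullback-Leibler divergence between the two data distributions is at most $12n\gamma^2$. By Pinsker's inequality, their total variation distance is below $1/2$.

Each $\phi(t,\cdot)$ is affine in $v$. So, for every $t$, the two values of $\phi(t,\cdot)-\phi_*$ at $v=\pm\gamma$ sum to at least

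$$2\phi_*|_{v=0}-\phi_*|_{v=\gamma}-\phi_*|_{v=-\gamma}=\Psi_h(\gamma).$$

Integrate this inequality against the pointwise minimum of the two data distributions. Every rule then has gap at least $\Psi_h(\gamma)/4$, and (A.2) completes the proof. ∎

### A.1 Proofs for Section 4

**Proof of Theorem 1.** Under the independent design, $\int P\,d\pi=\mathbb E\rho_P$ is identified whenever $\deg P\le n$. The identified set for $\psi_0$ lies within $\sup|P-\phi_*|$ of this number. Hence $\Delta_n\le2e_n$. The central limit theorem for the bounded i.i.d. scores $\rho_P$ gives (B).

Suppose $e_n>0$. By the Hahn-Banach and Riesz theorems, there is a signed measure $\lambda$ on $\mathcal N$ of total variation one that annihilates all polynomials of degree at most $n$ and satisfies $\int\phi_*\,d\lambda=e_n$. Its positive and negative parts each have mass $1/2$. Take $\pi=2\lambda_+$ and $\pi'=2\lambda_-$.

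Under any design, the conditional probability of a group's record $(z_i,r_i)_{i\le n}$ is a known constant times $\prod_i\nu_{z_i,r_i}$. This is a polynomial of degree $n$. So $\pi$ and $\pi'$ are observationally equivalent, and $\psi(\pi)-\psi(\pi')=2e_n$. ∎

**Proof of Theorem 2.** Since $\min\nu=1-\max(1-\nu)$, part (A) is a statement about approximating $\max\nu$ on $[0,1]^K$. Steps 1 and 2 construct a polynomial, and Step 3 shows that it cannot be improved. Steps 4 and 5 prove (B) and (C).

**Step 1.** I claim that for each $\delta\in(0,1]$ there is a polynomial $\Theta_\delta:[-2,2]^K\to[0,1]$ of degree at most $C\sqrt K/\delta$ such that

$$\Theta_\delta(v)\le0.8\ \text{ if }\max v\ge\delta,\qquad 1-\Theta_\delta(v)\le\Big(\frac{\delta}{|\max v|}\Big)^4\ \text{ if }\max v\le-\delta .\tag{A.3}$$

Let $L$ be the smallest integer with $9^L\ge K$. For $j=0,\dots,L$, set

$$w_j=\frac1K\sum_{k=1}^K\prod_{i=1}^{j+1}\sigma_{i,\delta}(v_k),\qquad A_0=1,\qquad Q_j=A_j^2w_j,\qquad A_{j+1}=A_j(3-4Q_j).$$

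Define $\Theta_\delta=\prod_{j=0}^L(1-Q_j)$.

*Range.* We have $1\ge w_0\ge w_1\ge\dots\ge0$, and hence $Q_{j+1}\le Q_j(3-4Q_j)^2$. The identity

$$1-x(3-4x)^2=(1-x)(1-4x)^2$$

gives $Q_j\in[0,1]$ by induction. It follows that $\Theta_\delta\in[0,1]$ and $|A_j|\le3^j$.

*Degree.* We have $\deg w_j\le102(j+1)^2/\delta$ and $\deg A_{j+1}\le3\deg A_j+\deg w_j$. Since $\sum_j(j+1)^23^{-j}<\infty$, both $A_j$ and $Q_j$ have degree at most $C3^j/\delta$. Summing over $j\le L$ and using $3^L<3\sqrt K$ gives the degree bound.

*The case $\max v\le-\delta$.* By Lemma A.1, $Q_j\le9^j100^{-j-1}(\delta/|\max v|)^4$. Now use $1-\Theta_\delta\le\sum_jQ_j$.

*The case $\max v\ge\delta$.* Here $Kw_L\ge1-\sum_{i\ge1}100^{-i}\ge0.9$. Suppose that $\sum_jQ_j\le1/4$. Then

$$A_L=3^L\prod_{j<L}(1-4Q_j/3)\ge\tfrac23\,3^L ,$$

so $Q_L\ge\frac49\cdot0.9>\frac14$, a contradiction. Thus $\sum_jQ_j>1/4$, and $\Theta_\delta\le e^{-1/4}<0.8$.

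**Step 2.** The error in (A.3) does not decay as $\max v$ grows. Coarser tests repair this at little cost in degree. For $v\in[-1,1]^K$, put

$$\Xi(v)=\prod_{i\ge0:\ 4^i\delta\le1}\Theta_{2^i\delta}(v-4^i\delta)^{13}.$$

The degrees of the factors decrease geometrically, so $\deg\Xi\le C\sqrt K/\delta$.

If $\max v=-r\delta\le0$, then (A.3) gives

$$1-\Xi(v)\le13\sum_{i\ge0}\Big(\frac{2^i}{r+4^i}\Big)^4\le13\sum_{i\ge0}\frac{2^{-i}}{(1+r)^{3/2}}=\frac{26}{(1+r)^{3/2}} .$$

If $\max v=r\delta$ with $r\ge2$, every index $i$ with $4^i\le r/2$ contributes a factor of at most $0.8^{13}<1/16$. Hence $\Xi(v)\le(r/2)^{-2}$.

In all cases,

$$|\Xi(v)-1\{\max v\le0\}|\le C(1+|\max v|/\delta)^{-3/2}.$$

The polynomial $P(\nu)=\int_0^1(1-\Xi(\nu-t))\,dt$ is therefore within $C\delta$ of $\max\nu$ on $[0,1]^K$. Choose $\delta=C\sqrt K/n$ so that $\deg P\le n$. If this value exceeds one, use $\Delta_n\le1$ instead. This proves the upper bound in (A).

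**Step 3.** The Bessel functions are real for real $\tau$ and satisfy $e^{i\tau\sin p}=\sum_{j\in\mathbb Z}J_j(\tau)e^{ijp}$. By Parseval's identity, $\Pr(\xi=j)=J_j(\tau)^2$ defines a distribution on $\mathbb Z$, and

$$\mathbb E\xi^2=\frac{\tau^2}2,\qquad \mathbb Ee^{ia\xi}=\frac1{2\pi}\int_0^{2\pi}e^{i\tau(\sin(p+a)-\sin p)}\,dp .\tag{A.4}$$

The distribution is unchanged when $\tau$ changes sign. As a function of $\tau$, $\mathbb Ee^{ia\xi}$ has spectrum in $[-|a|,|a|]$.

Let $\eta\in(0,1]$ be a small constant and $\delta=\eta\min(1,\sqrt K/n)$. For $u\in\mathbb R$, draw $\xi_1,\dots,\xi_{K-1}$ independently from this distribution with $\tau=u/\sqrt K$, and set $\xi_K=0$. Let $\nu_k=(1+\sin\delta\xi_k)/2$. Given a polynomial $P$ of degree at most $n$, define

$$F(u)=\mathbb E\max\nu-\tfrac12,\qquad g(u)=\mathbb EP(\nu)-\tfrac12 .$$

The variable $P(\nu)$ is a finite linear combination of terms $e^{i\delta\alpha\cdot\xi}$ with $\sum_k|\alpha_k|\le n$. By independence and (A.4), $g$ is even and has spectrum in $[-\delta n/\sqrt K,\delta n/\sqrt K]\subset[-\eta,\eta]$.

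The function $F$ satisfies

$$0\le F(u)\le\frac\delta2\Big(\sum_k\mathbb E\xi_k^2\Big)^{1/2}\le\delta|u| .$$

Moreover, $J_1(\tau)\ge\tau/2-\tau^3/16\ge0.4\tau$ on $[0,1]$. At $u=1$, some $\xi_k$ therefore equals one with probability at least $1-e^{-0.08}$. Thus $F(1)\ge c_0\delta$ for a universal $c_0\in(0,1)$.

Suppose $|P-\max|\le c_0\delta/4$ on $[0,1]^K$. Then $|g(u)|\le\delta(1+|u|)$, and $g(1)-g(0)\ge c_0\delta/2$. On the other hand, $g'(0)=0$ because $g$ is even, so Lemma A.2 gives $g(1)-g(0)\le C\eta\delta$. For $\eta$ small enough, this is a contradiction. Hence $e_n\ge c_0\delta/4$, which completes (A).

**Step 4.** This is the argument of Auer et al. (2002). Draw $t^*$ uniformly from the $K$ arms, and let

$$\nu_t=\tfrac12-\gamma1\{t=t^*\},\qquad \gamma=\tfrac16\min(1,\sqrt{K/n}).$$

Let $\Pr_t$ be the distribution of the data given $t^*=t$, and let $\Pr_0$ be their distribution when every $\nu_t$ equals $1/2$. Let $n_t$ count the members assigned to arm $t$.

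The chain rule gives $\mathrm{KL}(\Pr_0\|\Pr_t)\le4\gamma^2\mathbb E_0n_t$. By the inequalities of Pinsker and Jensen,

$$\frac1K\sum_t{\Pr}_t(\hat t=t)\le\frac1K+\sqrt{2\gamma^2n/K}\le\frac34 .$$

The gap is thus at least $\gamma/4$.

**Step 5.** Set $\nu_1=1/2+v$ and $\nu_k=1/2$ for $k\ge2$. Then $\phi_*=1/2+v-\Psi_1(v)$. If at most $m$ members receive arm 1, the probability of every record is a polynomial of degree at most $m$ in $v$. Lemma A.3(i) and the duality argument of Theorem 1, applied on this segment, give width at least $c/m$. ∎

### A.2 Proofs for Sections 5 and 6

**Proof of Theorem 3.** Let $f_j$ and $g_j$ be the probabilities of $y_j$ in the control and treated arms. Put $x_0=0$ and $x_k=\sum_{j\le k}(f_j-g_j)$, so that $x_K=0$ and $\phi_*=1-\max_kx_k$.

For the lower bounds, take $(f_1,f_2)=(1/2+v,1/2-v)$ and $g_1=g_2=1/2$. Then $\phi_*=1-\Psi_1(v)$, and Lemma A.3(ii) applies. The upper bound $C\sqrt K/n$ follows by evaluating the polynomial of Theorem 2 at $((1+x_k)/2)_{k\le K}$.

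It remains to prove the bound that is free of $K$. Step 1 represents the maximum by a smooth flow. Step 2 shows that this flow is analytic. Step 3 replaces it by a product of operator exponentials, and Step 4 truncates that product.

Set

$$\Omega=n/20,\qquad \beta=\Omega/(5\log n).$$

We may assume that $n$ is large enough that $\beta\ge e$.

**Step 1.** For $s\in[j-1,j]$, consider the differential equation

$$\dot q=a_j(q):=g_j-f_j\tanh(\beta q/2).$$

Let $\Phi_s(q)$ be the position at time $K$ of the solution that is at $q$ at time $s$. Let $x(s)$ be the linear interpolant of $(x_k)$, and write $f(s)=f_j$ on $[j-1,j)$.

The solution with $q(0)=0$ stays in $[0,1]$. For every $s$, it satisfies

$$q(K)=q(s)+x(s)+\int_s^Kf(s')\big(1-\tanh(\beta q(s')/2)\big)\,ds' .$$

Hence $q(K)\ge\max_kx_k$. Now take $s$ to be the last time at which $q(s)\le(\log\beta)/\beta$. After that time, $1-\tanh(\beta q/2)\le2/\beta$. Therefore

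$$0\le\Phi_0(0)-\max_kx_k\le(2+\log\beta)/\beta .\tag{A.5}$$

Since $\sum_j(f_j+g_j)=2$, the solution started at $-3$ stays at or below $-1$. Along it, $1+\tanh(\beta q/2)\le2e^{-\beta}$, and so $|\Phi_0(-3)+1|\le2e^{-\beta}$.

Let $H(q)=n\arctan(q/n)$, which is within $C/n^2$ of $q$ on $[-3,3]$. Define $u_s=(H\circ\Phi_s)'$. Combining the last three estimates gives

$$\Big|\max_kx_k+1-\int_{-3}^0u_0(q)\,dq\Big|\le C\frac{\log^2n}n .\tag{A.6}$$

**Step 2.** On the complex strip $|\mathrm{Im}\,q|\le\pi/(2\beta)$, the function $\tanh(\beta q/2)$ has modulus at most one. Its imaginary part has the sign of $\mathrm{Im}\,q$. The flow therefore maps the strip into itself. Each $\Phi_s$ is holomorphic there, with $|\Phi_s(q)-q|\le2$.

On the narrower strip $|\mathrm{Im}\,q|\le1/\beta$, Cauchy's estimate gives $|\Phi_s'|\le C\beta$. On the same strip,

$$|H'(\Phi_s(q))|\le\frac C{1+(\mathrm{Re}\,q/n)^2}.$$

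So the $L^2$ norm of $u_s$ along each horizontal line in this strip is at most $C\beta\sqrt n$.

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the frequencies $[-\Omega,\Omega]$. Shifting the contour in the Fourier transform and applying Plancherel's identity gives, for all $s$,

$$\|(I-\Pi)u_s\|_2\le Ce^{-\Omega/\beta}\beta\sqrt n\le Cn^{-3}.\tag{A.7}$$

**Step 3.** The function $H\circ\Phi_s$ is constant along solutions of the equation. Differentiating this relation in $q$ shows that, for $s\in(j-1,j)$,

$$-\partial_su_s=\partial_q(a_ju_s),\qquad u_K=H' .$$

By Step 2, the equation holds in $L^2$.

Define $B_ju=\Pi\,\partial_q(a_j\Pi u)$. This operator is linear in $(f_j,g_j)$ and has norm at most $\Omega(f_j+g_j)$. Because $a_j$ is nonincreasing, integration by parts gives

$$\mathrm{Re}\,\langle u,B_ju\rangle=\tfrac12\int a_j'\,|\Pi u|^2\le0 .$$

Hence $e^{tB_j}$ is a contraction for all $t\ge0$.

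The projected solution satisfies

$$-\partial_s\Pi u_s=B_j\Pi u_s+\Pi\,\partial_q\big(a_j(I-\Pi)u_s\big).$$

By (A.7), the last term has norm at most $C\Omega(f_j+g_j)n^{-3}$. Duhamel's formula and the contraction property yield

$$\big\|u_0-e^{B_1}\cdots e^{B_K}\Pi H'\big\|_2\le C(1+2\Omega)n^{-3}\le Cn^{-2}.\tag{A.8}$$

**Step 4.** Expand $e^{B_1}\cdots e^{B_K}$ as a power series in $(f,g)$. Its homogeneous part of degree $d$ has norm at most

$$\frac{(\sum_j\|B_j\|)^d}{d!}\le\frac{(2\Omega)^d}{d!}.$$

For $d>n$, this is at most $(e/10)^d$. Since $\|H'\|_2\le C\sqrt n$, dropping all terms of degree above $n$ changes the vector in (A.8) by at most $C\sqrt n\,3^{-n}$.

Integration over $[-3,0]$ is a bounded linear functional on $L^2$. Applying it to the truncated series gives a real polynomial of degree at most $n$ in $(f,g)$. By (A.6) and (A.8), this polynomial is within $C\log^2n/n$ of $1+\max_kx_k$. Theorem 1 completes the proof. ∎

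**Proof of Theorem 4.** **Step 1.** Write $G_j=\Pr(S=1,Y\ge y_j\mid Z=1,X)$. The $k$th function inside the minimum equals

$$h\sum_{2\le j\le k}s_0+h\sum_{j>k}G_j .$$

Since $G_j$ is nonincreasing in $j$,

$$\phi_*=h\sum_{j=2}^K\min(s_0,G_j)=s_0-h\sum_{j=2}^K(s_0-G_j)_+ .\tag{A.9}$$

**Step 2.** We may assume $n\ge103$, since the upper bound is otherwise trivial. In (A.9), replace $v_+$ by $v\,\sigma_{1,\delta}(v)$ with $\delta=103/n$. The result is a polynomial of degree at most $n$.

By Assumption 5.1, consecutive values of $G_j$ differ by at least $\kappa/K$. So (A.1) bounds the error by

$$h\delta\sum_{j=2}^K\min\Big(1,\frac{\delta^3}{|s_0-G_j|^3}\Big)\le Ch\delta\Big(1+\frac{\delta K}\kappa\Big)\le C\Big(\frac1{Kn}+\frac1{\kappa n^2}\Big).$$

**Step 3.** For the lower bounds, let all treated members be selected. Let their outcome have mass $1/2$ at $y_K$ and mass $h/2$ at each other support point. Let $s_0=1/2+v$, and let selected controls have outcome zero.

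This segment lies in $\mathcal N$, and along it $G_j=1/2+(K-j)h/2$. By (A.9), $\phi_*=1/2+v-\Psi_h(v)$. Lemma A.3(ii) gives both lower bounds. ∎

**Proof of Proposition 6.1.** Write $v=\nu_1-\nu_2$, so that $\phi_*=(\nu_1+\nu_2)/2-|v|/2$.

(A) A polynomial approximation of $|v|$ gives an approximation of $\phi_*$ with half the error. Restricting to $\nu_1+\nu_2=1$ shows that no polynomial does better. Now apply Theorem 1. The best quadratic approximation of $|v|$ is $v^2+1/8$, and the limit is Bernstein's (1914) constant.

(B) Matched pairs identify $\mathbb E[\nu_1\nu_2]$, and $0\le\min(\nu_1,\nu_2)-\nu_1\nu_2\le1/4$. So the width is at most $1/4$. The point mass at $(1/2,1/2)$ and the uniform distribution on $\{0,1\}^2$ are observationally equivalent under this design. They give $\psi=1/2$ and $\psi=1/4$.

(C) We have $\phi_*=\nu_1-v_+$. Integrating (A.1), with $\delta=103/n$, against a density bounded by $\bar B$ gives the upper bound for $n\ge103$. For smaller $n$ it is trivial.

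For the lower bound, let $m\in\{n+1,n+2\}$ be even and put $s(v)=\sin((m+1)\arccos v)$. Take $\nu=((1+v)/2,(1-v)/2)$, and give $v$ one of the two densities $(1\pm s(v))/2$ on $[-1,1]$. Both are bounded by one.

Substituting $v=\cos\theta$ shows that $s$ is orthogonal to all polynomials of degree below $m$. The two distributions are thus observationally equivalent. Since $s$ is even, their values of $\psi$ differ by

$$\Big|\int_0^1v\,s(v)\,dv\Big|=\Big|\frac12\int_0^{\pi/2}\sin2\theta\,\sin((m+1)\theta)\,d\theta\Big|=\frac1{(m-1)(m+3)} .$$

This is at least $1/((n+1)(n+5))$. ∎
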